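# The limits of diversity under integrated indirect reciprocity: three strategies at equilibrium, any number on a cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated reciprocators forward the help they receive and reward those who have a good image. Sasaki, Uchida, Okada, and Yamamoto showed that, under their Model II, one such strategy can coexist with unconditional defectors when the benefit-cost ratio exceeds two. Here, we determine how many strategies can coexist under the replicator dynamics in an infinite, well-mixed population. With public binary images and a locally unique stationary state of the image dynamics, an asymptotically stable equilibrium contains at most three strategies, whatever the assessment rule and the length of the players' memory. Model II attains this bound. Away from equilibrium, there is no bound. For every benefit-cost ratio above two and every $n$, we show that $n$ stochastic reciprocators with one round of memory can coexist with defectors on a locally attracting periodic orbit of Model II. The reciprocators can be almost equally abundant, and the oscillation can be arbitrarily small. This result needs the exact image dynamics: if the correlation between having a good image and having been helped is neglected, no attractor supports more than eight strategies. Stability is among the strategies present, not against all mutants, and it necessarily weakens as $n$ grows.

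# Introduction

Indirect reciprocity takes two forms. In downstream reciprocity, help goes to those who have helped others, and in upstream reciprocity, those who have been helped pass the help on (1-3). Sasaki et al. (4) combined the two in one action rule. They showed that its users can stably coexist with unconditional defectors, and they called for an understanding of when reciprocity maintains polymorphism. Their polymorphism consists of two strategies. How much more diversity can the same mechanism sustain?

Later work extended the model to group interactions (5) and to costly punishment (6). The stable polymorphisms found there also consist of two strategies. Tanabe et al. (7) found stable pairs of action rules with three-valued reputations, but did not examine larger mixtures. Dubey and Chakraborty (8) obtained an equilibrium of three types under recurrent mutation, treating the frequencies of good images and of gratitude as fixed parameters. We know of no earlier general upper bound for indirect reciprocity, and of no construction with an unbounded number of coexisting strategies.

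The corresponding question is classical in ecology. The number of species at a stable equilibrium is bounded by the number of limiting factors (9). Armstrong and McGehee (10,11) showed that this bound fails for oscillating populations when growth functions can be suitably chosen. We take from them the idea of looking at cycles. In the giving game, however, we cannot design the growth functions. The assessment rule determines the payoffs, and a strategy is just four probabilities.

Here, we answer the question for both equilibria and cycles. The maximum at equilibrium is three. On cycles, the assessment rule of Sasaki et al. supports any number of strategies, under the same condition on benefit and cost that they needed for two.

# Results

**The setup.** We use the giving game of (4) in an infinite, well-mixed population. In each round, a player acts once as a donor and once as a recipient, with independently drawn co-players. Helping (C) costs the donor $c>0$ and gives the recipient $b>c$. Refusing (D) has no effect on payoffs. Each player has a public image, good (G) or bad (B), which is updated after the round.

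An action rule is a vector $(p_{CG},p_{CB},p_{DG},p_{DB})\in[0,1]^4$. The entry $p_{ai}$ is the probability of helping a recipient with image $i$ after having received action $a$ in the previous round. The unconditional defector is $\mathrm Y=(0,0,0,0)$, and the integrated reciprocator is $\mathrm Z=(1,1,1,0)$. Under the assessment rule of *Model II*, a donor who was helped in the previous round becomes good by helping and bad by refusing. Any other donor keeps their image.

The payoff $P_S$ of strategy $S$ is evaluated at a stationary state of the image dynamics. We assume that this state is *locally unique*: around each population composition, it is the only stationary state in some fixed open set of states. This holds along any linearly stable branch, and we verify it for all our constructions. The frequencies follow the replicator dynamics $\dot x_S=x_S(P_S-\bar P)$ (12). We say that a set of strategies *coexists* if the interior of its simplex contains a compact, invariant, asymptotically stable set.

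For $b>2c$ and no errors, Y and Z coexist in Model II, with Z at frequency (4)

$$z_0=\frac{b-2c}{b-c}.$$

For $0<q<1$, we introduce the family

$$\mathrm Z_d=\bigl(1,\;1,\;q+(1-q)d,\;q-qd\bigr),\qquad 0\le d\le1. \tag{1}$$

A $\mathrm Z_d$-player always forwards help. When not helped, the player acts like Z with probability $d$, and otherwise helps with probability $q$ regardless of image. Thus $\mathrm Z_1=\mathrm Z$, while $\mathrm Z_0$ is a generous upstream reciprocator.

**Three strategies at equilibrium.** The upper bound is not restricted to Model II. Let each player carry any finite state, which includes their image and any memory or record of their past. Actions may depend on this state and on the recipient's image. The update of the state may also depend on the action taken and on whether the player was helped. Actions and updates may be random. We call this a *binary public system*. Examples include Models I and II of (4) and the leading eight (13), with or without errors.

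**Theorem 1.**

(a) *In a binary public system with locally unique stationary states, every fixed point at which four or more strategies are present lies on a segment of fixed points. Hence an asymptotically stable equilibrium contains at most three strategies.*

(b) *In Model II, let $b>2c$ and $z_0/2<q<z_0$. Then Y, Z, and $\mathrm Z_0$ have a linearly stable interior equilibrium. The reciprocators have total frequency $q$, and a fraction $c/[(b-c)(1-q)]$ of them use Z.*

For example, with $b/c=5$ and $q=1/2$, the frequencies of Y, Z, and $\mathrm Z_0$ are $1/2$, $1/4$, and $1/4$.

**Any number of strategies on a cycle.** As $q$ decreases through $q_0=z_0/2$, this equilibrium gives way to a small stable cycle. Our main result is that any finite mixture of the rules in Eq. (1) with the right mean can be maintained near this transition, after arbitrarily small adjustments of the rules.

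**Theorem 2.** *Consider Model II with its exact image dynamics. Let $b>2c$ and $q=q_0$. Take any $n\ge2$, distinct numbers $d_1,\dots,d_n\in[0,1]$, and positive weights $w_1,\dots,w_n$ with*

$$\sum_j w_j=1,\qquad \sum_j w_jd_j=\frac{2c}{b}.$$

*For every $\varepsilon>0$, there are $n$ distinct action rules, the $j$-th within $\varepsilon$ of $\mathrm Z_{d_j}$, such that the replicator dynamics for Y and these rules have an exponentially attracting periodic orbit in the interior of the simplex. The orbit lies within $\varepsilon$ of*

$$(1-q_0,\;q_0w_1,\;\dots,\;q_0w_n).$$

*It persists under all sufficiently small changes of $b$, $c$, and the action rules, including sufficiently small implementation errors.*

For example, let $b/c=4$. Defectors then make up about two thirds of the population. The remaining third can be shared almost equally by any number of reciprocators, spaced almost evenly all the way from $\mathrm Z_0$ to Z.

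The proof has two parts. The unadjusted rules $\mathrm Z_{d_j}$ produce an $(n-2)$-parameter family of cycles, along which selection is neutral. We then give the reciprocators slightly different probabilities of failing to forward help, and show that this can make every neutral direction attracting (see Materials and Methods).

**What unlimited diversity requires.** When good players are helped more often, Model II also reassesses them more often. A player's image is therefore correlated with the help that the player last received. Eq. (15) of (4) treats the two as independent. This is exact for players who always or never forward help, and so for all three strategies of (4) without errors. For other players it is an approximation, and the neglected correlation is essential to Theorem 2.

**Proposition 3.** *The following bounds hold for coexistence on attractors of any kind.*

(a) *If actions depend only on the recipient's image, and assessments only on the action and the recipient's image, then at most three strategies coexist.*

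(b) *In Model II under the independence approximation, at most eight action rules coexist.*

Large communities also have an unavoidable slow mode.

**Proposition 4.** *Fix $b$, $c$, and $u_{\min}>0$. There are $C,\gamma>0$ such that, for any $n\ge2$ action rules in Model II, some numbers $\alpha_S$ with $\sum_S\alpha_S=0$ and $\sum_S|\alpha_S|=1$ satisfy*

$$\Bigl|\frac{d}{dt}\sum_S\alpha_S\log x_S\Bigr|\le Ce^{-\gamma\sqrt n}$$

*wherever both good and bad players are helped with probability at least $u_{\min}$.*

Within this region, undoing a displacement of fixed size in this combination of log frequencies takes a time at least proportional to $e^{\gamma\sqrt n}$.

# Discussion

The two-strategy polymorphism of (4) can be enlarged by exactly one strategy at equilibrium. Neither longer memory nor a more elaborate binary assessment rule gives a fourth. Yet the original assessment rule supports arbitrarily many strategies on a cycle. Since the cycle can be arbitrarily small, a population that appears to be at rest need not obey the equilibrium bound.

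The results also give a precise form to the suggestion in (4) that the circulation of forwarding and rewarding maintains diversity. Receiving help gives a player the chance to earn an image, and the image affects the help received. This feedback makes the payoff a rational function of the forwarding probability, with poles that move with the state of the population. The payoff functions of different strategies then span an infinite-dimensional space. In both settings of Proposition 3, that space is finite-dimensional.

Theorem 2 has several limitations. It uses stochastic action rules, and the permitted perturbations depend on the community. It does not show that mutation would assemble such a community. Like the equilibrium of (4), our communities can be invaded by pure upstream reciprocators. Finally, the gain is in diversity and not in cooperation. The rate of helping on the cycle is close to $2q_0^2/(1+q_0)$ for every $n$. This is about $0.20$ for $b/c=5$, compared with $0.70$ for Y and Z alone. Whether some assessment rule combines unlimited diversity with resistance to all mutants remains open.

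# Materials and Methods

We set $c=1$ and $r=b-1$. The condition $b>2c$ becomes $r>1$, and $z_0=1-1/r$.

**Image dynamics.** Let $g$ be the frequency of good players. Let $u_G$ and $u_B$ be the probabilities that a good and a bad player are helped, and put $\delta=u_G-u_B$. We call $E=(g,u_G,u_B)$ the *environment*.

For strategy $S$, let $a_S$, $g_S$, and $j_S$ be the probabilities of having been helped in the previous round, of being good, and of both. Then

$$g=\sum_Sx_Sg_S,\qquad u_i=\sum_Sx_S\bigl[a_Sp^S_{Ci}+(1-a_S)p^S_{Di}\bigr]\quad(i=G,B).$$

Put $f=1-gp^S_{CG}-(1-g)p^S_{CB}$ and $Q=gp^S_{DG}+(1-g)p^S_{DB}$. One round of Model II gives

$$\begin{aligned}
a_S'&=u_B+\delta g_S,\\
g_S'&=(1-f)a_S+g_S-j_S,\\
j_S'&=(1-f)\bigl[j_Su_G+(a_S-j_S)u_B\bigr]+(g_S-j_S)u_G.
\end{aligned}\tag{2}$$

At a stationary state, $j_S=(1-f)a_S$ and $g_Su_G=(1-f)(1+f\delta)a_S$. For $u_G,u_B>0$, it follows that

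$$a_S=\frac{u_Bu_G}{N},\qquad N=u_B+f\delta(1-\delta)+f^2\delta^2,\qquad P_S=a_S(r+f+Q)-Q. \tag{3}$$

For a given $q$, we write $[f,k,d]$ for the action rule $(1-f,\,1-f,\,k+(1-q)d,\,k-qd)$, so that $\mathrm Z_d=[0,q,d]$. This rule has $Q=k+d(g-q)$. Its payoff, denoted by $\pi(f,k,d;E)$, is affine in $(k,d)$.

Consider a population of Y and rules $\mathrm Z_d$. Suppose that the reciprocators have total frequency $z\in(0,1)$ and that their mean value of $d$ is $m<1$. In every round, $u_G,u_B\ge zq(1-m)>0$. Bad reciprocators and good defectors therefore disappear geometrically. Once they are absent, Eq. (2) contracts the $a_S$ by a factor of at most $z$. The stationary state is thus globally attracting. It is also linearly stable, because the Jacobian is block triangular in these two groups of variables.

Both properties persist under small smooth perturbations of a map of a compact set. Near such populations, the stationary state is therefore unique. By the implicit function theorem, it is analytic in the frequencies and the action rules, and it extends analytically to slightly negative values of $f$ and of the frequencies.

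**Proof of Theorem 1(a).** At the stationary state of a fixed point $x$, let $v_{S,i}$ be the probability that an $S$-donor helps a recipient with image $i$. Put $e_S=(g_S,v_{S,G},v_{S,B})$. Then $E=\sum_Sx_Se_S$, and

$$P_S=b(u_B+\delta g_S)-g\,v_{S,G}-(1-g)v_{S,B}.$$

For the given $E$, this is a nonconstant affine function of $e_S$, the same for every $S$. All strategies present have equal payoffs, so their vectors $e_S$ lie in a plane in $\mathbb R^3$. If there are at least four, some nonzero $\alpha$ supported on them satisfies $\sum_S\alpha_S=0$ and $\sum_S\alpha_Se_S=0$.

Change the composition to $x+t\alpha$, keeping each strategy's distribution over individual states. The environment does not change. A player's transition probabilities depend on the population only through $E$, so these distributions are still stationary. By local uniqueness, they determine the payoffs for small $|t|$. The payoffs are thus unchanged, and $x+t\alpha$ is a fixed point. ∎

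**A planar system and the proof of Theorem 1(b).** Return to Y and the rules $\mathrm Z_{d_j}$. All reciprocators are good and all defectors are bad. Hence $g=z$ and $u_G=z[u_G+(1-u_G)(q+(1-q)m)]$, and there is a similar equation for $u_B$. Solving them gives

$$\eta:=\frac{\delta}{1-u_G}=zm,\qquad \beta:=\frac{u_B}{1-u_G}=\frac{z[q+(z-q)m]}{1-z},\qquad u_G=\frac{\beta+\eta}{1+\beta+\eta}. \tag{4}$$

Thus $E$ depends only on $(z,m)$. From now on, we divide the replicator vector field by the positive factor $1-u_G$. By Eq. (3), the share $w_j$ of $\mathrm Z_{d_j}$ among reciprocators obeys $\dot w_j=-w_j(d_j-m)(z-q)$. Using also $P_{\mathrm Y}=bu_B$, we obtain

$$\dot z=z\,[mH(z)-q],\qquad \dot m=-V\,(z-q),\qquad H(z)=rz(1-z)-z+q, \tag{5}$$

where $V$ is the variance of $d$ among reciprocators.

Label the rules so that $d_{n-1}=d_-$ is the smallest value and $d_n=d_+$ is the largest, and put $M=n-2$. We introduce coordinates $\theta$ and $\zeta=(\zeta_1,\dots,\zeta_M)$ by

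$$w_j=\frac{\zeta_je^{d_j\theta}}{\sum_i\zeta_ie^{d_i\theta}},\qquad \zeta_{n-1}=\zeta_n=1. \tag{6}$$

Then $\dot\theta=q-z$ and $\dot\zeta=0$. Since $\partial m/\partial\theta=V>0$, we may use $m$ in place of $\theta$. For each $\zeta$, Eq. (5) is a planar system with an analytic function $V=V(m;\zeta)>0$.

Its equilibrium is $z=q$, $m=m^*:=q/H(q)=1/[r(1-q)]$. The Jacobian there has determinant $qH(q)V>0$ and trace $2rqm^*(q_0-q)$. For the pair $\mathrm Z_0,\mathrm Z_1$, the equilibrium is interior if $q<z_0$ and linearly stable if $q>q_0$. This proves Theorem 1(b). ∎

At $q=q_0$, we have $m^*=2/b$ and $u_G=q_0/(1+q_0)$. The rate of helping is then $q_0[u_G+(1-u_G)q_0]=2q_0^2/(1+q_0)$.

**Birth of the cycle.** We use the Hopf theorem in the following form (14). Suppose that the eigenvalues of a smooth planar family cross the imaginary axis transversally to the right as $\mu$ increases through $0$, and that the first Lyapunov coefficient is negative. Then, for small $\mu>0$, there is a unique small cycle. It is hyperbolic and attracting, and it depends smoothly on $\sqrt\mu$ and on any further parameters, uniformly on compact parameter sets. We write $\langle\cdot\rangle$ for the time average over the cycle.

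**Lemma 1.** *Let $d_-<2/b<d_+$ and $q=q_0-\mu$, and let $\zeta\ge0$ range over a compact set. For small $\mu>0$, Eq. (5) has a hyperbolic attracting cycle within $O(\sqrt\mu)$ of $(q,m^*)$. For every smooth function $h(z,m)$,*

$$\langle h\rangle=h(q,m^*)+\mu\Bigl[C_h+\frac{h_{mm}(q,m^*)}{H(q)}V(m^*;\zeta)\Bigr]+O(\mu^{3/2}), \tag{7}$$

*where $C_h$ does not depend on $\zeta$. The expansion may be differentiated with respect to $\zeta$.*

*Proof.* Put $\xi=z-q$ and $y=m-m^*$. Define a coordinate $v=\xi+O(\xi^2)$ by $v\,dv=qH(q)\,\xi\,d\xi/[zH(z)]$. After a positive change of time, Eq. (5) becomes

$$\dot v=y-\varphi(v),\qquad \dot y=-\frac{V}{qH(q)}\,v,\qquad \varphi=\frac q{H(z)}-\frac q{H(q)}.$$

Let $\kappa=qr/H(q)^2$. Since $H(z)=H(q)+2r\mu\xi-r\xi^2$, we have $\varphi'(0)=-2\kappa\mu$. At $\mu=0$, we have $v^2=\xi^2-2\xi^3/(3q)+O(\xi^4)$, so

$$\varphi(v)=\kappa v^2+\frac{2\kappa}{3q}v^3+O(v^4).$$

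If $\varphi$ were just $\kappa v^2$, the system would be invariant under $(v,t)\mapsto(-v,-t)$ for every function $V$, and the equilibrium would be a center. The first Lyapunov coefficient therefore comes from the cubic term of $\varphi$ alone. Averaging that term over the linear oscillation gives the leading terms of the normal form for the amplitude $A$ of $v$:

$$\dot A=\kappa\mu A-\frac38\cdot\frac{2\kappa}{3q}A^3.$$

The Hopf theorem applies, with $A^2=4q\mu$ to leading order. The linear oscillation conserves $V\xi^2+qH(q)y^2$. Up to $O(\mu^{3/2})$, we thus have

$$\langle\xi^2\rangle=2q\mu,\qquad \langle y^2\rangle=2\mu V(m^*;\zeta)/H(q).$$

Because $\xi=-\dot\theta$ and $y$ is a function of $\theta$, we have $\langle\xi\rangle=\langle\xi y\rangle=0$. Finally, $\langle mH(z)\rangle=q$ gives $H(q)\langle y\rangle=rm^*\langle\xi^2\rangle+O(\mu^{3/2})$. Taylor expansion of $h$ now yields Eq. (7). Smoothness in $(\sqrt\mu,\zeta)$ justifies the differentiation. ∎

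**Response of the cycle to a rare reciprocator.** Let $\Gamma$ be the cycle for $\zeta=0$, on which only Y, $\mathrm Z_{d_-}$, and $\mathrm Z_{d_+}$ are present. Let $T$ be its period. Its two points with $z=q$ divide $\Gamma$ into two arcs. Both arcs are parametrized analytically by $\theta$ over the same open interval $I$.

In general, $V=(m-d_-)(d_+-m)+\sum_jw_j(d_j-d_-)(d_j-d_+)$. Adding one rule $\mathrm Z_d$ with a small coordinate $\zeta$ therefore changes $V$ by $\zeta\psi_d+O(\zeta^2)$, where

$$\psi_d=(d-d_-)(d-d_+)\frac{e^{d\theta}}{e^{d_-\theta}+e^{d_+\theta}}.$$

For a function $h(z,m)$ analytic near $\Gamma$, define its *response* by $K_h(d)=T\,\partial_\zeta\langle h\rangle|_{\zeta=0}$.

To compute the response, let $\Phi$ be the vector field of Eq. (5) at $\zeta=0$. Let $\lambda=(\lambda_z,\lambda_m)$ be the periodic solution along $\Gamma$ of

$$\dot\lambda=-(D\Phi)^{\mathsf T}\lambda-\nabla h,\qquad\langle\lambda\cdot\Phi\rangle=0. \tag{8}$$

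It exists and is unique, because $\Gamma$ is hyperbolic and $\langle\nabla h\cdot\Phi\rangle=0$. If time is rescaled to keep the period fixed, the first variation $X$ of the cycle is periodic and satisfies

$$\dot X=(D\Phi)X+(0,\psi_d\dot\theta)+\text{const}\cdot\Phi.$$

Integration by parts gives $\langle\nabla h\cdot X\rangle=\langle\lambda_m\psi_d\dot\theta\rangle$. Hence

$$K_h(d)=(d-d_-)(d-d_+)\int_Ie^{d\theta}\rho_h(\theta)\,d\theta,\qquad \rho_h=\frac{\lambda_m^{\uparrow}-\lambda_m^{\downarrow}}{e^{d_-\theta}+e^{d_+\theta}}. \tag{9}$$

The arrows mark the arcs on which $\theta$ increases and decreases. The function $K_h$ is entire, and $\rho_h$ is analytic in $I$.

We apply this to payoff differences. For $s=(\sigma,d)$ with $\sigma$ small, put

$$h_s=\frac{\pi(\sigma,k(s),d;E)-\pi(0,q,d;E)}{\sigma(1-u_G)}, \tag{10}$$

where $k(s)$ is chosen so that $\sigma h_s$ has average zero on $\Gamma$. This is a linear equation for $k(s)$, whose coefficient is $-1$ at $\sigma=0$. We have $k(0,d)=q$, so $h_s$ extends analytically to $\sigma=0$. Both $k(s)$ and $h_s$ are affine in the second component of $s$. We write $K_s$ for $K_{h_s}$, and put $K_*(d)=K_{(0,d)}(d)$.

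The next lemma says that these responses never run out of independent directions.

**Lemma 2.** *The following hold for all sufficiently small $\mu>0$.*

(a) *$K_*$ is not identically zero.*

(b) *For every $l$, the $2l+1$ functions of $d$*

$$K_*(d),\qquad K_{s_i}(d),\qquad d\,K_{s_i}(d)\qquad(i=1,\dots,l)$$

*are linearly independent for an open dense set of real tuples $(s_1,\dots,s_l)$ with small first components.*

*Proof of (a).* Put $\omega=\beta+\eta$. Differentiating Eq. (3) with respect to $f$ at $f=0$ gives

$$h_{(0,d)}=\omega-\bigl[r+q+d(z-q)\bigr]\frac{1+\beta}{\beta}\cdot\frac{\omega(\omega-\beta)}{1+\omega}+\text{const}.$$

On the line $z=q$, the number $\beta$ is constant and $\omega=\beta+qm$. Also,

$$\frac{\omega(\omega-\beta)}{1+\omega}=\omega-(1+\beta)+\frac{1+\beta}{1+\omega}$$

has a positive second derivative in $\omega$. Thus $\partial_m^2h_{(0,d)}(q,m^*)$ is negative and bounded away from zero as $\mu\to0$. Fix $d\in(d_-,d_+)$, so that $\psi_d\neq0$. Differentiating Eq. (7) shows that $K_*(d)\neq0$ for small $\mu$.

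*Proof of (b).* The idea is to continue $h_{(f,0)}$ to complex $f$. There, its density $\rho$ acquires a singularity that no previously chosen density has.

*Step 1: the denominator.* By Eq. (4), $N=(1-u_G)^2\tilde N$, where

$$\tilde N=\chi^2+(1+\beta)\chi+\beta(1+\beta+\eta),\qquad \chi=f\eta.$$

Take $q=q_0$ and $(z,m)=(q_0,2/b)$, and let $f^*$ be a root of $\tilde N$ of largest modulus. We claim that $\partial_m\tilde N\ne0$ and $\partial_z\tilde N\neq0$ there.

At this point, $\beta_m=0$ and $\beta_z>0$. Hence

$$m\,\partial_m\tilde N=\eta\tilde N_\eta,\qquad z\,\partial_z\tilde N=z\beta_z\tilde N_\beta+\eta\tilde N_\eta.$$

At a root, we have

$$\tilde N_\beta=1+2\beta+\eta+\chi,\qquad \eta\tilde N_\eta=\chi^2-\beta(1+\beta)=-(1+\beta)\chi-\beta(2+2\beta+\eta).$$

Since $|\chi|^2\ge\beta(1+\beta+\eta)>\beta(1+\beta)$, we get $\partial_m\tilde N\ne0$. If $\chi$ is real, then $-(1+\beta)<\chi<0$, so both terms of $z\,\partial_z\tilde N$ are positive. If $\chi$ is not real, the imaginary part of $z\,\partial_z\tilde N$ vanishes only if $z\beta_z=1+\beta$. In that case $z\,\partial_z\tilde N=1+\beta+\eta>0$. This proves the claim.

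*Step 2: choice of a root.* Let $\Sigma$ be the compact set of complex $f$ for which $\tilde N$ vanishes somewhere on $\Gamma$. For small $\mu$, it lies inside small disjoint discs around the one or two roots at $(q_0,2/b)$. These discs avoid $0$. Let $\Omega$ be the unbounded component of $\mathbb C\setminus\Sigma$, so that $0\in\Omega$. Let $\Sigma^*$ be the part of $\Sigma$ in the disc around $f^*$.

By Step 1, we may assume that for $f$ in this disc, $\partial_m\tilde N\ne0$ on $\Gamma$, and $\tilde N$ is injective in $z$ at fixed $m$ near $\Gamma$. In particular, $\tilde N$ cannot vanish on both arcs at the same $\theta\in I$. By analyticity, each such $f$ is a root at only finitely many points of $\Gamma$. Every point of $\Gamma$ supplies a root in $\Sigma^*$, so $\Sigma^*$ is infinite.

The set $\Sigma^*\cap\partial\Omega$ is also infinite. Otherwise, the disc with this finite set removed would be connected and hence contained in $\Omega$, which would make $\Sigma^*$ finite. We can thus choose $f_1\in\Sigma^*\cap\partial\Omega$ that is a root at some $\theta_1\in I$ on one arc, and therefore not on the other arc at $\theta_1$.

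*Step 3: a new singularity.* For $s=(f,0)$, Eqs. (3) and (10) give

$$f(1-u_G)h_s=(r+f+k)\frac{\beta(\beta+\eta)}{\tilde N}-k-\pi(0,q,0;E).$$

Here $k=k(f,0)$ extends meromorphically to $f\in\Omega$, and so does $K_s(d)$ for each $d$. The factor $r+f+k$ equals $r+q$ at $f=0$. It is therefore finite and nonzero outside a discrete subset of $\Omega$.

Let finitely many functions analytic in $I$ be given. Choose a small complex disc $U$ around $\theta_1$ to which they and both arcs extend holomorphically. We may require that $z-q$, $\beta(\beta+\eta)$, $1+\beta+\eta$, and $e^{d_-\theta}+e^{d_+\theta}$ have no zeros in $U$. For $f$ near $f_1$, we may require the same of $\partial_m\tilde N$ on the first arc and of $\tilde N$ on the second arc.

Take $f\in\Omega$ close to $f_1$ with $r+f+k$ finite and nonzero. By Hurwitz's theorem, $\tilde N$ has a zero $\theta_f\in U$ on the extension of the first arc, of some order $\nu\ge1$. This zero is not real, because $f\notin\Sigma$. At $\theta_f$, the function $\partial_mh_s$ has a pole of order exactly $2\nu$, and $\partial_zh_s$ has a pole of order at most $2\nu$.

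With $\theta$ as the independent variable, Eq. (8) is a linear equation whose homogeneous part is holomorphic in $U$. Continue its solution from $\theta_1$ toward $\theta_f$, avoiding the other zeros of $\tilde N$. Variation of constants gives, for some $C_0\ne0$,

$$\lambda_m\sim C_0(\theta-\theta_f)^{1-2\nu},\qquad \frac{d\lambda_m}{d\theta}\sim(1-2\nu)C_0(\theta-\theta_f)^{-2\nu}.$$

On the second arc, $\lambda_m$ is holomorphic throughout $U$. Hence every nontrivial combination of $\rho_{h_s}$ and $\rho_{h_s}'$ is unbounded near $\theta_f$. No such combination can agree on $I$ with a combination of the given functions.

*Step 4: induction.* After division by $(d-d_-)(d-d_+)$, each function in (b) is the Laplace transform of a compactly supported distribution that is analytic in $I$. This follows from Eq. (9), because multiplication by $d$ corresponds to $-d/d\theta$, and because $h_{(0,d)}$ is affine in $d$. The Laplace transform is injective on such distributions.

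Start with $K_*\neq0$, and suppose that $s_1,\dots,s_{l-1}$ give independent functions. Apply Step 3 to their densities on $I$. This yields $f\in\Omega$ such that adding $K_{(f,0)}$ and $d\,K_{(f,0)}$ preserves independence.

Independence means that some determinant of values at finitely many points $d$ is nonzero. That determinant is meromorphic on the connected set $\Omega$, so it is also nonzero for some small real $f$. This gives one real tuple $(s_1,\dots,s_l)$. The determinant is analytic in the tuple, so it is nonzero on an open dense set. ∎

**Proof of Theorem 2.** By moving the prescribed $d_j$ slightly toward their mean, we may assume that they lie in $(0,1)$. Label them as in Eq. (6). Let $\mathbf d^*=(d_1,\dots,d_M)$, and let $\zeta^*$ be the coordinates of the prescribed weights.

Fix $\mu>0$ so small that Lemma 2 holds and Lemma 1 holds on the segment from $0$ to $\zeta^*$. Since $m^*\to2/b$ as $\mu\to0$, we may also assume that the rules with $q=q_0-\mu$, and the cycle for $\zeta^*$, are within $\varepsilon/2$ of their targets. If $n=2$, this is the required orbit, so let $M\ge1$.

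*Step 1: a family of periodic orbits.* We replace the reciprocators by

$$[f_0,q,d_-],\qquad [f_0,q,d_+],\qquad [f_0+\sigma_j,\,k_j,\,d_j]\quad(j=1,\dots,M).$$

We keep the coordinates $(z,m,\zeta)$. Because $\pi$ is affine in $d$,

$$\frac{\dot\zeta_j}{\zeta_j}=\frac{\pi(f_0+\sigma_j,k_j,d_j;E)-\pi(f_0,q,d_j;E)}{1-u_G}. \tag{11}$$

The return map to the section $\{z=q,\ m>m^*\}$ is analytic and has the form

$$(m,\zeta)\mapsto\bigl(R,\ \zeta_1e^{W_1},\dots,\zeta_Me^{W_M}\bigr),$$

where $W_j$ is the integral of the right side of Eq. (11) over one turn. If $\sigma_j=0$ and $k_j=q$, then $W_j$ vanishes identically.

We solve $R=m$ and $W_1=\dots=W_M=0$ for $(m,k_1,\dots,k_M)$, with $(\zeta,f_0,\mathbf d,\sigma)$ as parameters. Lemma 1 provides a solution with all $k_j=q$ along the segment $\{(t\zeta^*,0,\mathbf d^*,0):0\le t\le1\}$. On this segment, $|\partial_mR|<1$ and $\partial_mW_j=0$, and the matrix $\partial W/\partial k$ is a negative multiple of the identity. By the implicit function theorem and compactness, the solution extends analytically to a convex neighborhood $\mathcal N$ of the segment. Each point of $\mathcal N$ thus gives a periodic orbit. By uniqueness, $\sigma_j=0$ implies $k_j=q$.

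At this orbit, differentiating with the action rules held fixed, define

$$J_{ij}=\partial_{\zeta_j}W_i+\frac{\partial_mW_i\;\partial_{\zeta_j}R}{1-\partial_mR}.$$

This is the derivative of $W_i$ with respect to $\zeta_j$ when $m$ is adjusted to keep $R=m$. Row $i$ vanishes when $\sigma_i=0$, so $J_{ij}=\sigma_i\hat J_{ij}$ with $\hat J$ analytic on $\mathcal N$. Let $\Delta_l$ be the leading $l\times l$ principal minor of $\hat J$, with $\Delta_0=1$.

*Step 2: $\Delta_l$ is not identically zero on the slice $\sigma_l=\dots=\sigma_M=0$ of $\mathcal N$.* It suffices to show this with $\zeta=0$ and $f_0=0$. The orbit is then $\Gamma$, and $k_i=k(s_i)$ with $s_i=(\sigma_i,d_i)$.

The first-order effect of $\zeta_j$ on the orbit and on its environment depends only on $s_j$. Moreover, $W_i/\sigma_i$ is the integral of $h_{s_i}$, regarded as a function of $E$. Hence $\hat J_{ij}=\mathcal K(s_i,s_j)$ for a single function $\mathcal K$, which has two properties.

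- $\mathcal K((0,d),s')$ is affine in $d$, because $h_{(0,d)}$ is.
- $\mathcal K(s,(0,d))=K_s(d)$, because the added rule is then $\mathrm Z_d$. The change of period contributes nothing, since $\langle h_s\rangle=0$ on $\Gamma$.

Set $s_l=(0,d)$ and expand $\Delta_l$ along its last column. The two properties give

$$\Delta_l=\Delta_{l-1}K_*(d)+\sum_{i<l}(A_i+B_id)\,K_{s_i}(d),$$

where $\Delta_{l-1}$, $A_i$, and $B_i$ depend only on $s_1,\dots,s_{l-1}$. By induction, $\Delta_{l-1}\neq0$ on an open dense set of these tuples. Choose one that also satisfies Lemma 2. The right side is then a nonzero entire function of $d$, so it does not vanish identically near $d_l^*$.

Each slice is convex. By analyticity, $\Delta_l\neq0$ on a dense subset of the whole slice, including its part near $\zeta=\zeta^*$.

*Step 3: stabilizing one direction at a time.* This step adapts the successive-scaling argument of Fisher and Fuller (15). Let $L_l$ be the block of the Jacobian of the return map for the variables $(m,\zeta_1,\dots,\zeta_l)$. Taking a Schur complement gives

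$$\det(\mathrm{Id}-L_l)=(1-\partial_mR)\,\Delta_l\prod_{j\le l}(-\zeta_j\sigma_j). \tag{12}$$

Call a point of $\mathcal N$ *admissible* if all $\zeta_j$ are positive, the $n$ rules are distinct with entries in $(0,1)$, and the rules and the orbit are strictly within $\varepsilon$ of their targets. This is an open condition. We show by induction that the slice $\sigma_{l+1}=\dots=\sigma_M=0$ contains an admissible point at which all eigenvalues of $L_l$ lie inside the unit circle.

For $l=0$, take $(\zeta^*,f_0,\mathbf d^*,0)$ with a small $f_0>0$.

Suppose that the claim holds for $l-1$. It then holds on a nonempty open subset of the slice $\sigma_l=\dots=\sigma_M=0$. By Step 2, we can choose a point of this subset with $\Delta_l\ne0$. Eq. (12) for $l-1$ shows that $\sigma_1,\dots,\sigma_{l-1}$ are nonzero there. The last row of $L_l$ is $(0,\dots,0,1)$. Its eigenvalues are therefore those of $L_{l-1}$ together with a simple eigenvalue $1$.

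Now vary $\sigma_l$ slightly. The simple eigenvalue becomes a real number $\Lambda$ near $1$, and the other eigenvalues remain inside the unit circle. Thus $\det(\mathrm{Id}-L_l)$ has the sign of $1-\Lambda$. By Eq. (12), this determinant changes sign with $\sigma_l$. One of the two signs of $\sigma_l$ therefore gives $\Lambda<1$, which completes the induction.

For $l=M$, we obtain an interior periodic orbit whose return map has spectral radius less than one. Such an orbit is exponentially attracting and persists under small smooth changes of the vector field. Small changes of $b$, $c$, or the action rules are changes of this kind. An implementation error is a change of the action rules. ∎

**Proof of Proposition 3.** We use Volterra's argument for competitive exclusion (see (11)). Suppose that some $\alpha\neq0$ satisfies $\sum_S\alpha_S=0$ and $\sum_S\alpha_SP_S=0$ in every environment. Then $\sum_S\alpha_S\log x_S$ is conserved and has no local maximum in the interior of the simplex. Given a compact invariant set in the interior, take a point of it at which this function is largest. There are arbitrarily close points with a larger value, and their orbits cannot converge to the set. The strategies therefore do not coexist.

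In case (a), an action rule consists of two probabilities. In a given environment, the stationary probability of being good and the probability of helping are both affine in these two numbers. So is the payoff. Any four points in $\mathbb R^2$ are affinely dependent, which provides $\alpha$.

In case (b), the approximation $j_S=a_Sg_S$ gives $g_S=p$, where $p=1-f$. Then

$$P_S=b(u_B+\delta p)-Q-u_B(p-Q)-\delta\,p(p-Q).$$

This is affine in seven numbers determined by the action rule: its four entries, and the three coefficients of $p(p-Q)$ as a quadratic polynomial in $g$. Any nine points in $\mathbb R^7$ are affinely dependent, which again provides $\alpha$. ∎

**Proof of Proposition 4.** For $f\in[0,1]$, Eq. (3) gives $N\ge u_B$ if $\delta\ge0$. The equivalent form $N=u_G-\delta(1-f)(1+f\delta)$ gives $N\ge u_G$ if $\delta<0$. Thus $N\ge u_{\min}$.

The coefficients of $N$ are bounded, so $1/N$ is holomorphic and uniformly bounded on a fixed complex neighborhood of $[0,1]$. Its Chebyshev series in $f$ therefore converges geometrically, uniformly in $E$ (16). Truncate this series at degree $l$. By Eq. (3), $P_S$ is then within $C_1e^{-\gamma_1l}$ of a polynomial in the action rule whose coefficients depend only on $E$. This polynomial has degree at most $l+1$ in $(p_{CG},p_{CB})$ and is affine in $(p_{DG},p_{DB})$.

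Such polynomials form a space of dimension $3(l+2)(l+3)/2$, which contains the constants. If $n$ exceeds this dimension, some $\alpha$ with $\sum_S|\alpha_S|=1$ annihilates the values of all these polynomials at the $n$ rules. Then $\sum_S\alpha_S=0$, and in the original time scale,

$$\Bigl|\frac d{dt}\sum_S\alpha_S\log x_S\Bigr|=\Bigl|\sum_S\alpha_SP_S\Bigr|\le C_1e^{-\gamma_1l}.$$

We can take $l$ of order $\sqrt n$. The finitely many small values of $n$ are covered by increasing $C$. ∎

# References

1. Boyd R, Richerson PJ (1989) The evolution of indirect reciprocity. *Soc Networks* 11:213–236.
2. Nowak MA, Sigmund K (2005) Evolution of indirect reciprocity. *Nature* 437:1291–1298.
3. Nowak MA, Roch S (2007) Upstream reciprocity and the evolution of gratitude. *Proc R Soc B* 274:605–610.
4. Sasaki T, Uchida S, Okada I, Yamamoto H (2023) The evolution of cooperation and diversity by integrated indirect reciprocity. arXiv:2303.04467. Journal version: *Games* 15:15 (2024). Equation numbers refer to the arXiv version.
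5. Sasaki T, Uchida S, Okada I, Yamamoto H, Nakai Y (2025) Integrating upstream and downstream reciprocity stabilizes cooperator-defector coexistence in N-player giving games. arXiv:2509.04743.
6. Sasaki T, Uchida S (2026) Integrated strong reciprocity enables productive punishment and protective defection. arXiv:2601.03681.
7. Tanabe S, Suzuki H, Masuda N (2012) Indirect reciprocity with trinary reputations. arXiv:1205.3547.
8. Dubey VK, Chakraborty S (2026) Upstream reciprocity versus downstream reciprocity: Catalyzing cooperation. arXiv:2606.22582.
9. Levin SA (1970) Community equilibria and stability, and an extension of the competitive exclusion principle. *Am Nat* 104:413–423.
10. Armstrong RA, McGehee R (1976) Coexistence of species competing for shared resources. *Theor Popul Biol* 9:317–328.
11. McGehee R, Armstrong RA (1977) Some mathematical problems concerning the ecological principle of competitive exclusion. *J Differ Equ* 23:30–52.
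12. Hofbauer J, Sigmund K (1998) *Evolutionary Games and Population Dynamics* (Cambridge Univ Press).
13. Ohtsuki H, Iwasa Y (2006) The leading eight: Social norms that can maintain cooperation by indirect reciprocity. *J Theor Biol* 239:435–444.
14. Kuznetsov YA (2004) *Elements of Applied Bifurcation Theory*, 3rd ed (Springer), Chapter 3.
15. Fisher ME, Fuller AT (1958) On the stabilization of matrices and the convergence of linear iterative processes. *Proc Cambridge Philos Soc* 54:417–425.
16. Trefethen LN (2013) *Approximation Theory and Approximation Practice* (SIAM), Chapter 8.
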